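# Coarse Q-learning Need Not Have a High-Sensitivity Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing results on Coarse Q-learning (CQL) describe what a decision-maker learns once her logit sensitivity β is large enough. We show that the mean-field dynamics admit no such description in general. With two similarity classes, the long-run outcome from any prior has a limit as β → ∞. With three classes, there is an open set of decision trees in which learning converges for all large β, but this limit fails from every prior that does not tie all three classes. As β grows, the agent alternates forever between nearly always choosing the best class and nearly always choosing the worst. With six classes, convergence itself alternates. On an open set of trees, every trajectory converges for one unbounded set of sensitivities, while for another an open set of trajectories oscillates forever. In both cases the two regimes occupy windows that are periodic in log β. Non-trivial choices in these trees are rare and carry large stakes. For priors in a given bounded set, the three-class alternation, without the periodic law, extends to two asynchronous versions of the dynamics.

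**Keywords:** Reinforcement Learning, Coarse Reasoning, Equilibrium Selection

**JEL Codes:** C62, C73, D83

## 1 Introduction

Logit choice is often used as a smooth stand-in for maximization. The analyst studies learning at a fixed sensitivity β and then lets β grow, expecting its exact value to stop mattering.

Jehiel and Satpathy (2024) apply this method to an agent who keeps one valuation for each class of alternatives. If trivial choices, in which only one class is available, pay enough, she converges to a unique equilibrium that exhibits indifference in the limit. If they pay little enough, there is a strict equilibrium that is stable for all large β. The intermediate range is left open. A later version of their paper (Jehiel and Satpathy, 2026) finds trees in which learning cycles for all large β. One might hope to complete the program by determining, for each generic tree, what happens beyond some threshold sensitivity.

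We show that this is impossible. Our results are as follows.

First, with two classes the method is sound. For every tree and every prior, long-run valuations and choice probabilities have limits as β → ∞ (Proposition 1).

Second, three classes suffice to destroy the limit (Theorem 1). We construct an open set of trees in which all menus rank the classes in the same way, so that the categories can represent the efficient policy. For large β, learning converges from every prior. Yet from every prior that does not tie all three classes, the outcome switches infinitely often between nearly the best policy and nearly the worst. Each outcome occupies almost half of every period on the log β scale.

Third, and this is our main result, the failure need not be tied to a particular prior (Theorem 2). On an open set of six-class trees, global convergence is gained and lost infinitely often as β grows. In almost half of each period every trajectory converges, and almost every trajectory converges to the same equilibrium. In almost all of the other half, an open set of trajectories never settles.

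The mechanism is the way the agent learns to be indifferent. Her valuations spiral into a tie, and each turn shrinks their differences by roughly a fixed factor. The spiral ends when the differences are of order 1/β, after a number of turns proportional to log β. Which of two stable mixtures she adopts depends on where in the last turn it ends. In the six-class trees, one mixture sets off a disturbance that restarts the spiral, and the other does not.

Both theorems concern the normalized mean-field dynamics analyzed by Jehiel and Satpathy (2024), and both use trees whose non-trivial menus are rare and carry large stakes. Proposition 2 treats the three-class example under asynchronous updating.

### 1.1 Literature Review

The closest results are those of Jehiel and Satpathy (2026) and, for Markov decision problems, Satpathy (2026). Their three-class examples of non-convergence hold at every sufficiently high sensitivity. They also use o-minimal geometry to show that steady-states have only finitely many high-sensitivity limits, which refine the valuation equilibria of Jehiel and Samet (2007). The equilibria thus settle down as β grows. We show that neither the selection among them nor convergence to them needs to. We know of no earlier example of either phenomenon in this model.

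Our construction uses several ideas from elsewhere. Interlaced spiral basins are familiar from the damped Duffing oscillator (Guckenheimer and Holmes, 1983). Magnifying an intersection of switching surfaces is standard in the study of hidden dynamics (Guglielmi and Hairer, 2015). Drivas and Mailybaev (2021) show that a regularized singular differential equation can have different limits along different sequences of regularization parameters. Return maps for piecewise-linear learning flows appear in Gaunersdorfer and Hofbauer (1995). The non-existence of zero-temperature limits in statistical mechanics is an analogous phenomenon (van Enter and Ruszel, 2007; Chazottes and Hochman, 2010). Here the smoothing is prescribed by the logit rule, the examples form open sets of economic primitives, and the alternating property concerns all trajectories at once.

Section 2 presents the model. Section 3 introduces two examples that serve as building blocks. Sections 4 and 5 contain the results, and Section 6 concludes.

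## 2 Model

### 2.1 Setup and Learning Dynamics

A decision tree consists of a set $\mathcal S$ of $n$ similarity classes, a probability $p$ on its non-empty subsets (menus), and a payoff $\pi_\omega(s)$ for each class $s$ in each menu $\omega$. Every trivial menu $\{s\}$ has positive probability. An *open set of trees* is an open set of parameters $(p,\pi)$ in which all menus have positive probability.

For $y\in\mathbb R^n$ and $s\in\omega$, define

$$\sigma^s_\omega(y)=\frac{e^{y_s}}{\sum_{j\in\omega}e^{y_j}},\qquad \Lambda_s=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega,\qquad \Gamma_s=\frac1{\Lambda_s}\sum_{\omega\ni s}p(\omega)\sigma^s_\omega\,\pi_\omega(s).$$

An agent, Alice, with valuations $v$ chooses $s$ from $\omega$ with probability $\sigma^s_\omega(\beta v)$. The CQL dynamics, Eq. (6) of Jehiel and Satpathy (2024), are

$$\dot v=\Gamma(\beta v)-v. \tag{1}$$

We call $v(0)$ the *prior*. A rest point is a *smooth valuation equilibrium* (SVE). The map $\Gamma$ is bounded, so all solutions are bounded. It is unchanged when a constant is added to all coordinates.

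We also consider two asynchronous versions:

$$\dot v_s=\Lambda_s(\beta v)\big(\Gamma_s(\beta v)-v_s\big), \tag{2a}$$

$$\dot v_s=\frac{\Lambda_s(\beta v)}{f_s}\big(\Gamma_s(\beta v)-v_s\big),\qquad \dot f_s=\Lambda_s(\beta v)-f_s,\qquad f_s(0)=1/n. \tag{2b}$$

The first is the expected motion when all classes share one step size. The second is the sample-average dynamics of Jehiel and Satpathy (2026), with equal initial weights.

Throughout, $\ell(u)=1/(1+e^{-u})$, and $\Pi$ subtracts from a vector the mean of its coordinates. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Blocks and Additive Payoff Maps

Fix an ordered partition of $\mathcal S$ into blocks. Let $\tilde\Gamma$ be obtained from $\Gamma$ by restricting the logit choice in each menu to the highest block that the menu meets. If every class exceeds every class in a lower block by at least $D$ in the vector $y$, then

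$$\Gamma(y)=\tilde\Gamma(y)+O(e^{-D}), \tag{3}$$

and the same estimate holds for first derivatives. This is because it holds for each choice probability.

For $s$ in a block $B$, $\tilde\Gamma_s$ depends only on $\Pi y_B$. We call $F_B=\Pi\tilde\Gamma_B$ the *block field*. It is a vector field on the zero-sum vectors in $\mathbb R^B$.

A map $\Gamma^0$ is *additive* if $\Gamma^0_s(y)=a_s+\sum_{j\ne s}b_{sj}\,\ell(y_s-y_j)$. Its block fields are defined by pulling the blocks infinitely far apart.

**Lemma 1.** *For every additive $\Gamma^0$ and every $\eta\in(0,1/3)$, there is a non-empty open set $\mathcal O(\Gamma^0,\eta)$ of trees with the following properties.*

*(a) $|\Gamma-\Gamma^0|+|D\Gamma-D\Gamma^0|<\eta$ and $|n\Lambda_s-1|<\eta$ on all of $\mathbb R^n$.*

*(b) Class $s$ pays more than $j$ in the menu $\{s,j\}$ whenever $b_{sj}>b_{js}$. Payoffs in larger menus follow any prescribed strict order.*

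*(c) The constant in (3) is bounded in terms of $\Gamma^0$ alone.*

*Proof.* See Section A.1. □

By (a), the block fields of these trees are within $\eta$ of those of $\Gamma^0$ in the $C^1$ norm.

### 2.3 A Convergence Criterion

We use the inertia theorem (Ostrowski and Schneider, 1962). A real matrix $M$ has no eigenvalue on the imaginary axis if and only if $QM+M^\top Q$ is positive definite for some symmetric $Q$. In that case $Q$ is non-singular, and it has as many positive eigenvalues as $M$ has eigenvalues with positive real part.

Call a compact convex set $N_B$ *regular* for $F_B$ if one symmetric $Q_B$ makes $Q_B\,DF_B+DF_B^\top Q_B$ positive definite throughout $N_B$. Call it *attracting* if, in addition, $Q_B$ is negative definite. A small ball around a hyperbolic zero is regular, and it is attracting exactly when the zero is a sink. Regularity survives $C^1$-small perturbations of the field.

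Given an ordered partition, a number $\gamma>0$, and a regular set for each non-singleton block, the associated *cell* is

$$\{v:\ v_j-v_s\ge\gamma\text{ whenever $j$ is in a higher block than $s$, and }\beta\Pi v_B\in N_B\text{ whenever }|B|>1\}.$$

**Lemma 2.** *For large $\beta$, a cell contains at most one SVE, and every solution of (1) that eventually stays in the cell converges to it. Such an SVE is hyperbolic. It is stable if and only if all the sets $N_B$ are attracting.*

*Proof.* See Section A.2. □

## 3 Illustrations

Both examples belong to one family of additive maps on three classes. Take indices modulo 3, write $d_i=y_i-y_{i-1}$, and set

$$\phi_i=m_i\big(\ell(d_i)-q_i\big),\qquad \Gamma^0_i=\bar u+(1+\mu)\phi_i+(1-\mu)\phi_{i+1}. \tag{4}$$

Here $b_{i,i-1}-b_{i-1,i}=2m_i$. So $i$ pays more than $i-1$ in their binary menu if $m_i>0$, and less if $m_i<0$.

On the plane $E$ of zero-sum vectors, let

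$$H(y)=\sum_i m_i\big(\ln(1+e^{d_i})-q_id_i\big).$$

Then $\partial_iH=\phi_i-\phi_{i+1}$. The map $(Jh)_i=(h_{i+1}-h_{i-1})/\sqrt3$ is a quarter turn of $E$, and substitution gives

$$\Pi\Gamma^0=\big(\mu I+J/\sqrt3\big)\nabla H,\qquad \nabla H\cdot\Pi\Gamma^0=\mu|\nabla H|^2. \tag{5}$$

The Jacobian of this field has trace $\mu\operatorname{tr}\nabla^2H$ and determinant $(\mu^2+\frac13)\det\nabla^2H$. Hence a non-degenerate saddle of $H$ is a saddle of the field. A non-degenerate minimum is a sink if $\mu<0$ and a source if $\mu>0$.

### 3.1 Example: The Dial

Fix $r\in(0,1)$, and put $A=(1+r^2)/2$ and $\nu=(1-A)/4$. On classes $1,2,3$, take

$$m=(-2A,2,2),\qquad q=(\tfrac12,\tfrac12,\tfrac12),\qquad \mu=-\nu,\qquad \bar u=0.$$

We call this example the *dial*. Denote its map by $P$, and let $F^0=\Pi P$. Then $|P_i|\le2$, $F^0$ is odd, and the class with the higher index pays more in every binary menu.

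In the variables $y=\beta\Pi v$ and $\tau=\beta t$, with $\epsilon=1/\beta$, small perturbations of the dial take the form

$$y'=F^0(y)-\epsilon y+e(\tau). \tag{6}$$

The lines $d_i=0$ cut $E$ into six sectors, one for each strict ranking. Replacing each $\ell(d_i)$ by the indicator of $d_i>0$ gives a field $\bar F^0$ that is constant on each sector. By (4),

$$F^0_i-F^0_{i-1}=2\mu\phi_i+(1-\mu)\phi_{i+1}-(1+\mu)\phi_{i-1}.$$

So on the two sides of the ray $\{d_i=0<d_{i+1}\}$, the field $\bar F^0$ changes $d_i$ at the following rates.

| | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| side $d_i<0$ | $2-2\nu A$ | $\nu(7+A)$ | $\nu(5-A)$ |
| side $d_i>0$ | $2+2\nu A$ | $\nu(3+A)$ | $\nu(1-A)$ |

All entries are positive. By oddness, all six rays are crossed in the same rotational direction. We measure the polar angle $\theta$ in that direction, starting from one of the rays.

Crossing a sector multiplies the radius by the rate of leaving the entry ray divided by the rate of approaching the exit ray. A half turn therefore multiplies it by

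$$e^{-\lambda^0/2}=\frac{1+\nu A}{1-\nu A}\cdot\frac{3+A}{7+A}\cdot\frac{1-A}{5-A}<1.$$

For $r=1/2$, the reciprocal of this factor is about 21.8. It is the factor by which $\beta$ must be multiplied to reverse the outcome.

**Lemma 3.**

*(a) The critical points of $H$ are a non-degenerate saddle at $0$ and non-degenerate global minima at $\pm y^*$, where $d_2(y^*)=d_3(y^*)=\ln\frac{1+r}{1-r}$. Moreover $P_i(0)=0$ and $P_i(\pm y^*)=\pm2r$.*

*(b) There is $h_0\ge1$ such that $c|y|\le H\le C|y|$ and $y\cdot\nabla H>0$ on $\{H\ge h_0\}$. In this region, every solution of (6) with $\epsilon\ge0$ and $\sup|e|$ small satisfies*
$$H'\le-c,\qquad c/|y|\le\theta'\le C/|y|.$$

*(c) Let $N_0,N_+,N_-$ be disjoint closed balls centered at $0,y^*,-y^*$. If $\epsilon\ge0$ and $\sup|e|$ are small, every solution of (6) eventually stays in one of them. Given a compact subset of the basin of $\pm y^*$ under $F^0$, if $\epsilon$ and $\sup|e|$ are small enough, solutions starting there stay in $N_\pm$ after a bounded time.*

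*Proof.* See Section A.3. □

From now on these balls are fixed and small enough to be regular.

We next attach a phase to the spiral. Let $F$ be the block field of a tree, close to $F^0$, and let $\bar F$ be its sectorwise constant limit. Orbits of $\bar F$ also spiral into the origin, contracting by a factor $e^{-\lambda}<1$ per turn. For $x\ne0$, let $S(x)$ be the finite time that the orbit of $x$ takes to reach the origin. Let $x^\sharp$ be any point at which this orbit meets the ray $\theta=0$. Define the following elements of $\mathbb R/\mathbb Z$:

$$\Theta(x)=\lambda^{-1}\ln|x^\sharp|,\qquad \Psi(x)=\Theta(x)-\lambda^{-1}\ln\big(1+S(x)\big). \tag{7}$$

They do not depend on the choice of $x^\sharp$, and they are jointly continuous in $x$ and $\bar F$. A superscript $0$ refers to $F^0$.

**Lemma 4.** *Let $\Gamma^0$ be additive, and fix an ordered partition in which $\{1,2,3\}$ is a block with field $F^0$. For each $\delta\in(0,1/2)$, there is an arc $I\subset\mathbb R/\mathbb Z$ of length $\frac12-\delta$ such that the following holds for all small $\eta$.*

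*Take a tree in $\mathcal O(\Gamma^0,\eta)$, with field $F$ on that block, and a compact set $X\subset E\setminus\{0\}$. Put $T_X=1+C_0\max_X|x|$, where $C_0$ depends only on $r$. Let $\beta$ be large, and let $x$ solve*
$$\dot x=F(\beta x)-x+e(t),\qquad x(0)\in X,$$
*on $[0,T)$, with $|e|\le1/\beta$ up to time $T_X$ and $|e|\le3\eta$ afterwards. Then, for $T_X\le t<T$,*

- *$\beta x(t)\in N_+$ if $\Psi(x(0))+\lambda^{-1}\ln\beta\in I$;*
- *$\beta x(t)\in N_-$ if $\Psi(x(0))+\lambda^{-1}\ln\beta\in I+\frac12$.*

*Proof.* See Section A.4. □

### 3.2 Example: The Relay

On classes $4,5,6$, take $m=(6,8,6)$, $q=(\frac23,\frac34,\frac13)$, $\mu=\frac12$ and $\bar u=5$. We call this example the *relay*. Its map is

$$\begin{aligned}U_4&=9\ell(y_4-y_6)-4\ell(y_4-y_5),\\ U_5&=-2+12\ell(y_5-y_4)-3\ell(y_5-y_6),\\ U_6&=3+9\ell(y_6-y_5)-3\ell(y_6-y_4).\end{aligned}$$

Its function $H$ has a positive definite Hessian and grows linearly, so $\Pi U$ has a single zero, which is a source. There the $\phi_i$ are all equal, so $U_i=5+2\phi_6>1$. Fix a regular ball $N_*$ around the source on which every $U_i$ exceeds 1.

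We study the equation

$$\dot z=U(\beta Kz)-z+e(t),\qquad |e|\le2/K,\qquad z\in[-6,13]^3, \tag{8}$$

for large $K$ and $\beta$. In the limit, $z=(z_4,z_5,z_6)$ moves in a straight line toward a target determined by its ranking. The table lists the targets and follows the path that leaves $z^\circ=(0,7,0)$ with class 4 just above class 6.

| Ranking, lowest first | Target | Point where the path leaves the ranking |
|---|---|---|
| 6, 4, 5 | $(9,7,3)$ | $(7,\ 7,\ 7/3)$ |
| 6, 5, 4 | $(5,-5,3)$ | $(119,\ 49,\ 49)/19$ |
| 5, 6, 4 | $(5,-2,12)$ | $(169/29,\ 1,\ 169/29)$ |
| 5, 4, 6 | $(-4,-2,9)$ | $(-111,\ -111,\ 799)/99$ |
| 4, 5, 6 | $(0,10,9)$ | $(-111,\ 8989,\ 8989)/1009$ |
| 4, 6, 5 | $(0,7,0)$ | none; the path tends to $z^\circ$ |

The relay thus rests at $z^\circ$ until class 4 is nudged past class 6. It then makes one large loop, during which class 5 drops below $-1$.

**Lemma 5.**

*(a) Fix $\kappa>0$. If $K$ and $\beta$ are large, every solution of (8) either satisfies $\beta K\Pi z\in N_*$ at all times or comes within $\kappa$ of $z^\circ$.*

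*(b) There are $T_0,T_1>0$ and $\kappa\in(0,0.01)$ such that the following holds for large $K$ and $\beta$. If $|z(0)-z^\circ|_\infty\le5\kappa$ and $K(z_4(0)-z_6(0))\ge0.1$, then $z_5\le-\frac12$ on a subinterval of $[0,T_1]$ of length $T_0$, and*
$$z(T_1)\in[-0.1,-0.04]\times[7,9]\times[4,5].$$

*Proof.* See Section A.5. □

## 4 Decision Trees with Two Similarity Classes

**Proposition 1.** *For every tree with two classes and every prior, the solution of (1) converges. Its limiting valuations and choice probabilities have limits as $\beta\to\infty$.*

*Proof.* The difference $x=v_1-v_2$ is bounded and solves the scalar equation
$$\dot x=\Gamma_1(\beta x,0)-\Gamma_2(\beta x,0)-x.$$
It is either constant or converges to the first zero of the right side in its direction of motion. Call the limit $x_\infty(\beta)$. Then $v(t)\to\Gamma(\beta x_\infty,0)$.

This description defines $x_\infty(\beta)$ by a first-order formula over the real field with exponentiation. That structure is o-minimal (Wilkie, 1996), so each definable function of one variable is eventually monotone (van den Dries, 1998, Chapter 3). The functions $\Gamma_s(\beta x_\infty(\beta),0)$ and $\ell(\beta x_\infty(\beta))$ are definable and bounded, so they converge. □

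## 5 Decision Trees with More than Two Similarity Classes

### 5.1 When the Selected Equilibrium Alternates

Call a prior *non-constant* if its coordinates are not all equal.

**Theorem 1.** *For every $\delta\in(0,1/2)$, there is a non-empty open set of three-class trees, with payoffs strictly increasing in the class index in every menu, each of which has the following properties.*

*(i) For all large $\beta$, there are exactly three SVE, and every solution of (1) converges. Exactly two SVE, $v^+(\beta)$ and $v^-(\beta)$, are stable. At each of them the three valuations differ by $O(1/\beta)$. In every menu, Alice chooses the best class with probability at least $1-\delta$ at $v^+$, and the worst class with probability at least $1-\delta$ at $v^-$.*

*(ii) There are a number $\lambda>0$, an arc $I\subset\mathbb R/\mathbb Z$ of length $\frac12-\delta$, and a continuous map $\Psi:E\setminus\{0\}\to\mathbb R/\mathbb Z$ with the following property. For every compact set of non-constant priors, there is $\hat\beta$ such that, for all $\beta>\hat\beta$ and all priors in the set,*
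$$\lim_{t\to\infty}v(t)=\begin{cases}v^+(\beta)&\text{if }\ \Psi(\Pi v(0))+\lambda^{-1}\ln\beta\in I,\\ v^-(\beta)&\text{if }\ \Psi(\Pi v(0))+\lambda^{-1}\ln\beta\in I+\frac12.\end{cases}$$

*Proof.* At $y^*$, the logit weights of consecutive classes have ratio $(1+r)/(1-r)$. Choose $r$ close to 1 and the balls small, so that the stated bounds on choice probabilities hold throughout $N_+$ and $N_-$. Take the trees in $\mathcal O(P,\eta)$ with $\eta$ small, ordering the payoffs in the three-class menu by index.

With all classes in one block, $x=\Pi v$ solves $\dot x=F(\beta x)-x$ exactly, where $F=\Pi\Gamma$. By Lemma 3(c), every solution eventually stays in one of the three cells defined by $N_0,N_+,N_-$. Lemma 2 gives convergence, at most one SVE per cell, and the stability claims.

The three zeros of $F^0$ are non-degenerate. Hence $F(y)-y/\beta$ has a zero $y$ in each ball when $\eta$ is small and $\beta$ is large, and $v=\Gamma(y)$ is then an SVE. This proves (i). Part (ii) is Lemma 4 with $e=0$. □

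In these trees, long-run behavior has no high-sensitivity limit from any non-constant prior. By Proposition 1, three is the smallest number of classes for which the limit can fail.

The alternation does not depend on synchronizing the updates.

**Proposition 2.** *Given $M\ge3$, the open set in Theorem 1 can be chosen so that the following holds under each of (2a) and (2b), for every non-constant prior in $[-M,M]^3$. For an unbounded set of $\beta$, Alice eventually chooses the best class in every menu with probability at least $1-\delta$. For another unbounded set, the same is true of the worst class.*

*Proof.* Speed up time by a factor 3 in (2a). By Lemma 1(a), both systems then read $\dot v_s=k_s(t)(\Gamma_s-v_s)$ with $|k_s-1|\le3\eta$. The cube is invariant, so $y=\beta\Pi v$ solves (6) with $|e|\le CM\eta$.

By Lemma 3(b), for large $\beta$ the solution reaches the curve $\{H=h_0\}$ and crosses it transversally. The total angle $\theta(\beta)$ that it has swept by then is continuous in $\beta$. Since $|y'|$ is bounded independently of $\beta$ and $\theta'\ge c/|y|$, we have $|d\ln|y|/d\theta|\le C$. The initial radius is proportional to $\beta$, so $\theta(\beta)\to\infty$.

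The curve meets each half-line from the origin once, because $y\cdot\nabla H>0$ on $\{H\ge h_0\}$. Every point of the curve is therefore the entry point for an unbounded set of $\beta$.

Fix a point $y^1$ of the curve that is not on the stable manifold of the saddle of $F^0$. This excludes at most two points. By oddness, $y^1$ and $-y^1$ lie in the basins of different sinks. For small $\eta$, Lemma 3(c) applied to these two points gives the result. □

### 5.2 When Convergence Itself Alternates

**Theorem 2.** *For every $\delta\in(0,1/2)$, there is a non-empty open set of six-class trees with the following property. For each tree, there are numbers $\lambda,\hat\beta>0$ and an arc $I'\subset\mathbb R/\mathbb Z$ of length $\frac12-\delta$ such that, for all $\beta>\hat\beta$:*

*(i) If $\lambda^{-1}\ln\beta\in I'+\frac12$, every solution of (1) converges, and Lebesgue-almost every prior leads to the same SVE.*

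*(ii) If $\lambda^{-1}\ln\beta\in I'$, there is a non-empty open set of priors from which the solution oscillates forever. This set, and a positive lower bound on the amplitude, can be chosen independently of $\beta$.*

*Proof.* We couple the dial to the relay. A dial in $N_+$ sets off the relay, and the relay throws the dial back to the start of its spiral.

**Construction**

Take the dial with $r=1/2$. Choose its balls so small that every $P_i$ is within $0.01$ of $1$, $0$ and $-1$ on $N_+$, $N_0$ and $N_-$ respectively. Define the additive map

$$\begin{aligned}\Gamma^0_1&=P_1,&\Gamma^0_2&=P_2,&\Gamma^0_3&=P_3+L\,\ell(y_3-y_5),\\ \Gamma^0_4&=KU_4+0.4,&\Gamma^0_5&=KU_5,&\Gamma^0_6&=KU_6+0.6-0.4\,\ell(y_3-y_6).\end{aligned}$$

Let $(G_1,G_2)$ be the limit of $(P_1,P_2)$ deep inside the sector $y_1<y_2<y_3$, and put $x^\circ=\Pi(G_1,G_2,5)\ne0$. Choose a closed ball $X\subset E\setminus\{0\}$ centered at $x^\circ$ on which $\Psi^0$ differs from $\Psi^0(x^\circ)$ by less than $\delta/4$. Take $T_0,T_1,\kappa$ from Lemma 5(b).

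We then choose, in this order, $L$ large, $K$ large, $\eta$ small, a tree in $\mathcal O(\Gamma^0,\eta)$, and $\beta$ large. Terms written $O(\eta)$ absorb errors that are exponentially small in $\beta$.

Let $F$ be the field of the middle block in the partition $\{4\}<\{1,2,3\}<\{5,6\}$. It defines $\lambda$ and $\Psi$. Let $I$ be the arc from Lemma 4, applied with $\delta/2$. Obtain $I'$ by translating $I$ by $-\Psi(x^\circ)$ and removing $\delta/4$ from each end. For small $\eta$,

$$\Psi(x)+I'\subset I\quad\text{for all }x\in X. \tag{9}$$

Write $x=\Pi(v_1,v_2,v_3)$ and $z=(v_4,v_5,v_6)/K$. Every solution enters, and never leaves, the box

$$v_1,v_2\in[-3,3],\qquad v_3\in[-3,L+3],\qquad z\in[-6,13]^3.$$

We work inside this box, where $z$ solves (8).

**Waiting and Firing**

Put $\xi=v_4-v_6$, $\zeta=(3v_6-v_4)/2$ and $\iota=\ell(\beta(v_3-v_6))$. While $z_5\ge6$ and $z_4,z_6\le5$, we have

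$$\begin{aligned}\dot v_4&=9K\ell(\beta\xi)+0.4-v_4+O(\eta),\\ \dot v_5&=7K-v_5+O(\eta),\\ \dot v_6&=3K\ell(\beta\xi)+0.6-0.4\iota-v_6+O(\eta),\\ \dot\xi&=6K\ell(\beta\xi)-0.2+0.4\iota-\xi+O(\eta),\\ \dot\zeta&=0.7-0.6\iota-\zeta+O(\eta).\end{aligned}\tag{10}$$

The term $L\ell(y_3-y_5)$ is then exponentially small, so $\beta x$ solves (6) with $e=O(\eta)$.

Suppose that $|z-z^\circ|_\infty\le\kappa$ at some time. We say that the relay *waits* from then until the first time at which $\xi\ge0.1$, when it *fires*. A wait may have zero or infinite length.

By (10), the bounds $|z_5-7|\le\kappa$, $|\zeta|\le2K\kappa$ and $\xi\ge-2K\kappa$ persist during a wait. Since $v_4=\zeta+3\xi/2$ and $v_6=\zeta+\xi/2$, it follows that $|z-z^\circ|_\infty\le5\kappa$ throughout. Thus (10) remains valid, and Lemma 5(b) applies at the firing.

**The Effect of a Firing**

Let the relay fire at time 0, and write $s=t-T_1$. For $s\ge0$, as long as $\xi\le-1$, (10) shows that each relay valuation is within 1 of the corresponding coordinate of
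$$K\big(z^\circ+(z(T_1)-z^\circ)e^{-s}\big).$$
In particular,

$$v_4\le1-0.04Ke^{-s},\qquad v_6\ge4Ke^{-s}-1,\qquad v_5\ge6K. \tag{11}$$

These bounds keep $\xi\le-2$ up to $s=\ln K$. At that time $|z-z^\circ|_\infty=O(1/K)\le\kappa$, and we start the next wait. So (10) holds from time $T_1$ until the next firing.

Put $T_2=\ln L+T_X+2$, and take $K$ so large that $0.04Ke^{-T_2}\ge L+5$. By (11), for $0\le s\le T_2$ the blocks $\{4\}<\{1,2,3\}<\{5,6\}$ are separated by at least 1.

Now consider class 3. We always have $\dot v_3\ge-3-v_3$. On the interval of length $T_0$ in Lemma 5(b), we have $\dot v_3\ge L-3-v_3$. Hence
$$v_3(T_1)\ge c_1L-3,\qquad c_1=(1-e^{-T_0})e^{-T_1}.$$
After $T_1$ we have $|\dot v_3+v_3|\le3$. So $v_3$ first returns to 5 at some $s_1\in[\ln(c_1L/8),\ \ln L]$.

For $0\le s\le s_1$, class 3 is at least 2 above classes 1 and 2. By the column $i=2$ of the table in Section 3.1, the gap $d=v_2-v_1$ satisfies
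$$\dot d\ge\nu(3+A)-d-O(\eta).$$
After a time bounded independently of $L$, it exceeds $\nu$. From then until $s_1$,
$$\dot v_i=G_i-v_i+O(\eta),\qquad i=1,2.$$
For large $L$ and small $\eta$, we conclude that $x\in X$ at $s=s_1$, whatever the state of the dial was at the firing.

During the next $T_X$ units of time, (3) gives $\dot x=F(\beta x)-x+O(e^{-\beta})$. Afterwards the error is at most $3\eta$ until the next firing. Lemma 4 and (9) yield:

> (★) From $s=s_1+T_X$ until the next firing, $\beta x\in N_+$ if $\lambda^{-1}\ln\beta\in I'$, and $\beta x\in N_-$ if $\lambda^{-1}\ln\beta\in I'+\frac12$.

**Solutions with Finitely Many Firings**

By Lemma 5(a) and the preceding steps, a solution has three possibilities. The relay stays in $N_*$ forever, or it eventually waits forever, or it fires infinitely often. We show that the solution converges in the first two cases.

Suppose the relay stays in $N_*$. Its valuations eventually exceed $K-2>L+4$, so Lemma 3(c) applies to the dial. The solution therefore ends in one of three cells with partition $\{1,2,3\}<\{4,5,6\}$. It converges by Lemma 2. The limit is unstable, because $N_*$ is not attracting.

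Suppose the relay waits forever. By Lemma 3(c), $\beta x$ eventually stays in $N_+$, $N_0$ or $N_-$. The dial's valuations then end within $0.05$ of $1$, $0$ or $-1$ respectively. By (10), eventually
$$v_4\ge0.35,\qquad \zeta\le0.75,\qquad 0.15\le v_6=\zeta+\xi/2\le0.8.$$

If $\beta x$ stays in $N_+$, then $v_3\ge0.95$, so $\iota$ is exponentially close to 1. Then $\dot\xi\ge0.2-\xi-O(\eta)$, which forces a firing. Hence:

> (★★) The relay cannot wait forever while $\beta x$ stays in $N_+$.

If $\beta x$ stays in $N_0$ or $N_-$, then $\iota$ is exponentially small, and
$$\dot\xi=6K\ell(\beta\xi)-0.2-\xi+O(\eta).$$
Let $N'=\{u:\ 0.1\le6K\ell(u)\le0.4\}$, a compact interval of negative numbers. There are three cases at late times.

- If $\beta\xi$ is ever above $N'$, then $\dot\xi\ge0.05$ until the relay fires. This is excluded.
- If $\beta\xi$ is ever below $N'$, then $\dot\xi\le-0.1-\xi+O(\eta)$. Since $\xi=O(1/\beta)$ at the lower endpoint, $\beta\xi$ stays below $N'$, and eventually $\xi\le-0.05$. The solution ends in a cell with partition $\{1,2,3\}<\{4\}<\{6\}<\{5\}$.
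- Otherwise $\beta\xi$ stays in $N'$. This interval is regular and not attracting for the block $\{4,6\}$, because $6K\ell'>0$ on it. The solution ends in a cell with partition $\{1,2,3\}<\{4,6\}<\{5\}$.

Lemma 2 gives convergence again. We have used seven cells in all. Only one can contain a stable SVE: the cell with $\beta x\in N_-$ and $\xi\le-0.05$.

**The Two Regimes**

Let $\lambda^{-1}\ln\beta\in I'+\frac12$, and suppose the relay fires. At $s=s_1+T_X$ we have $v_3\le5$. From then until any further firing, (★) gives $\dot v_3\le-0.95-v_3$, so $v_3\le0$ for $s\ge T_2$.

At $s=T_2$ we also have $v_6\ge0.15$ and $\xi\le-0.05$. By (10), the first inequality persists. So $\iota$ stays exponentially small, and the second inequality persists too. The relay never fires again.

Every solution thus fires at most once, and converges to an SVE in one of the seven cells. The stable manifolds of the at most six unstable hyperbolic SVE have measure zero. This proves (i).

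Now let $\lambda^{-1}\ln\beta\in I'$. By (★) and (★★), every firing is followed by another. Consider the priors in the interior of the box with $|z-z^\circ|_\infty<\kappa$ and $\xi>0.1$. They form a non-empty open set that does not depend on $\beta$. From each of them the relay fires at once, and hence infinitely often. Therefore
$$\liminf_{t\to\infty}v_5\le-K/2,\qquad \limsup_{t\to\infty}v_5\ge6K.$$
This proves (ii). □

## 6 Conclusion

Results of the form "for all sufficiently large $\beta$" cannot classify the CQL dynamics on generic trees. The selected equilibrium can lack a limit with three classes, which is the minimum. With six classes, the question of whether learning converges at high sensitivity can have no answer.

Three questions remain open. We do not know whether global convergence can alternate with three, four or five classes. We have proved Theorem 2 only for the dynamics (1), since under (2a) and (2b) the contraction factor of the spiral can vary across trajectories. Finally, all our results concern mean-field dynamics. If the step sizes of the stochastic process are held fixed while $\beta\to\infty$, sampling noise may blur the phase of the spiral in Theorem 1, and we make no claim about that order of limits.

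## References

Chazottes, J.-R. and Hochman, M. (2010). On the zero-temperature limit of Gibbs states. *Communications in Mathematical Physics*, 297:265–281.

Drivas, T. D. and Mailybaev, A. A. (2021). "Life after death" in ordinary differential equations with a non-Lipschitz singularity. *Nonlinearity*, 34. arXiv:1806.09001.

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 11:279–303.

Guckenheimer, J. and Holmes, P. (1983). *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer.

Guglielmi, N. and Hairer, E. (2015). Classification of hidden dynamics in discontinuous dynamical systems. *SIAM Journal on Applied Dynamical Systems*, 14:1454–1477.

Jehiel, P. and Samet, D. (2007). Valuation equilibrium. *Theoretical Economics*, 2:163–185.

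Jehiel, P. and Satpathy, A. (2024). Learning to be indifferent in complex decisions: A coarse Q-learning model. Working paper, December 15, 2024.

Jehiel, P. and Satpathy, A. (2026). Learning to choose with categories: Theory and an application to algorithmic prominence. arXiv:2412.09321, version dated December 9, 2026.

Ostrowski, A. and Schneider, H. (1962). Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 4:72–84.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van Enter, A. C. D. and Ruszel, W. M. (2007). Chaotic temperature dependence at zero temperature. *Journal of Statistical Physics*, 127:567–573.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.

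## A Omitted Proofs

### A.1 Lemma 1

Give weight 1 to each trivial menu and weight $\rho$ to every other menu, and normalize. Set $\pi_{\{s\}}(s)=a_s$ and $\pi_{\{s,j\}}(s)=b_{sj}/\rho$. In larger menus, fix payoffs in the prescribed order, independently of $\rho$. With sums over menus containing $s$,

$$\Gamma_s=\frac{\Gamma^0_s+\rho\sum_{|\omega|\ge3}\sigma^s_\omega\pi_\omega(s)}{1+\rho\sum_{|\omega|\ge2}\sigma^s_\omega}.$$

View this as a function of the choice probabilities, ranging over the unit cube. As $\rho\to0$, it converges in $C^2$ to the affine function that defines $\Gamma^0_s$, and $n\Lambda_s\to1$ uniformly. At fixed $\rho$, it depends continuously on $(p,\pi)$ in the same norm. Logit probabilities have bounded derivatives. So for small $\rho$, a small neighborhood of this tree satisfies (a), (b) and (c). □

### A.2 Lemma 2

For $w\in\mathbb R^n$, let $w^\perp=(\Pi w_B)_B$, and let $\bar w$ be the vector of block means. Put

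$$V(w)=\sum_{|B|>1}\langle w_B^\perp,Q_Bw_B^\perp\rangle-\beta^{-2}|\bar w|^2.$$

The Jacobian of (1) is $M(v)=\beta D\Gamma(\beta v)-I$. By (3), for $v$ in the cell, the equation $\dot w=M(v)w$ gives

$$\dot w_B^\perp=(\beta DF_B-I)w_B^\perp+O(\beta e^{-\gamma\beta})|w|,\qquad \dot{\bar w}=-\bar w+O(\beta)|w^\perp|+O(\beta e^{-\gamma\beta})|w|.$$

Therefore

$$DV(w)M(v)w\ge(c\beta-C)|w^\perp|^2+2\beta^{-2}|\bar w|^2-C\beta^{-1}|w^\perp||\bar w|-C\beta e^{-\gamma\beta}|w|^2.$$

The cross term is at most $\beta^{-2}|\bar w|^2+C^2|w^\perp|^2/4$. So for large $\beta$,

$$DV(w)M(v)w\ge c\beta^{-2}|w|^2. \tag{12}$$

The cell is convex. If it contains two SVE with difference $w$, the average of $M(v)w$ along the segment between them is zero. Then (12) gives $w=0$.

Along a solution in the cell, $w=\dot v$ is bounded and solves $\dot w=M(v)w$. By (12), $\int|\dot v|^2\,dt<\infty$. Since $\ddot v$ is bounded, $\dot v\to0$. Every limit point is thus an SVE in the cell, and the solution converges.

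The last two claims follow from (12) and the inertia theorem, since $V$ is negative definite exactly when all the $Q_B$ are. □

### A.3 Lemma 3

(a) We have $\phi_2=\tanh(d_2/2)$, $\phi_3=\tanh(d_3/2)$ and $\phi_1=A\tanh((d_2+d_3)/2)$. A point is critical when these three numbers are equal. Then $d_2=d_3=d$, and their common value $u$ satisfies $u=2Au/(1+u^2)$. Hence $u\in\{0,\pm r\}$, and $P_i=2u$.

With $g(d)=\ln\cosh(d/2)$, up to a constant,
$$H=2\big[g(d_2)+g(d_3)-Ag(d_2+d_3)\big].$$
At a critical point, the Hessian in $(d_2,d_3)$ has eigenvalues $2g''(d)>0$ and $2g''(d)-4Ag''(2d)$. The latter equals $-r^2/2$ at $u=0$, and $r^2(1-r^2)/(1+r^2)$ at $u=\pm r$. The minima are global, because $H$ is even and, by (b), coercive.

(b) Both $H$ and $y\cdot\nabla H=\sum_i\phi_id_i$ equal $|d_2|+|d_3|-A|d_2+d_3|+O(1)$. Since $A<1$, this proves the first two claims.

By the table in Section 3.1, the vector $\bar F^0$ of each sector crosses both bounding rays in the positive direction. Thus $y\wedge\bar F^0\ge c|y|$ on the closed sector.

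Take any sequence with $|y|\to\infty$, and pass to a subsequence along which $y/|y|$ converges. If the limit is interior to a sector, $F^0(y)$ tends to that sector's vector. If it lies on a ray, $F^0(y)$ approaches the segment between the two adjacent vectors. It follows that $y\wedge F^0(y)\ge c|y|$ for large $|y|$. By (5), also $|\nabla H|\ge c$ there. The remaining claims follow from

$$H'=-\nu|\nabla H|^2-\epsilon\,y\cdot\nabla H+e\cdot\nabla H,\qquad \theta'=\frac{y\wedge(F^0+e)}{|y|^2}.$$

(c) Consider the shell between half the radius and the full radius of each ball. For small $\epsilon$ and $e$, we have $H'\le-c$ and $|y'|\le C$ on these shells. Crossing one therefore lowers $H$ by at least some fixed $\Delta>0$.

Inside the shells, choose concentric inner balls on which $H$ is within $\Delta/3$ of its critical value. Reduce $\epsilon$ and $\sup|e|$ so that $H'\le-c'<0$ everywhere outside the inner balls. This is possible by (b) and the compactness of $\{H\le h_0\}$.

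Since $H$ is bounded below, a solution visits the inner balls at arbitrarily late times. Suppose it leaves the full ball after such a visit. Then $H$ has dropped at least $2\Delta/3$ below that critical value. This is impossible at $\pm y^*$. At $0$, it implies that the next inner ball visited is one of the other two. This proves the first claim.

For the second, continuous dependence on a bounded time interval brings all solutions from the compact set into the inner ball around $\pm y^*$. □

### A.4 Lemma 4

*The phase is almost conserved.* For $\epsilon\ge0$, put
$$\Psi_\epsilon(y)=\Theta(y)-\lambda^{-1}\ln\big(1+\epsilon S(y)\big).$$
Then $\Psi_{1/\beta}(\beta x)=\Psi(x)+\lambda^{-1}\ln\beta$.

On each closed sector, $S$ is linear and positive away from the origin. The same is true of the radius at which the orbit next meets the ray $\theta=0$. Hence $|\nabla\Psi_\epsilon|\le C/|y|$, uniformly in $\epsilon$. Inside the sectors,
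$$\nabla\Theta\cdot\bar F=0,\qquad \nabla\Theta\cdot y=\lambda^{-1},\qquad \nabla S\cdot\bar F=-1,\qquad \nabla S\cdot y=S.$$
Consequently $\nabla\Psi_\epsilon\cdot(\bar F-\epsilon y)=0$.

Consider a segment of a solution of $y'=F(y)-\epsilon y+e$ within $\{H\ge h\}$, where $h\ge h_0$ and $e$ is small. By Lemma 3(b), we may parametrize it by $\theta$. By (3) and Lemma 1(c), $|F-\bar F|\le Ce^{-\min_i|d_i|}$. Except at the isolated ray crossings, therefore,

$$\left|\frac{d\Psi_\epsilon}{d\theta}\right|\le C\exp\!\big(-c|y|\operatorname{dist}(\theta,\tfrac\pi3\mathbb Z)\big)+C|e|.$$

Lemma 3(b) also gives $d\ln H/d\theta\le-c$. So the total angle is at most $C\ln H(y(0))$. Moreover $|y|\ge che^{ck}$ during the $k$-th turn counted backward from the end. The first term above integrates to at most $C/(he^{ck})$ over that turn. Summing over $k$, the change of $\Psi_\epsilon$ along the segment is at most

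$$C/h+C\sup|e|\cdot\ln H(y(0)). \tag{13}$$

The constants are uniform over the trees for small $\eta$, and they apply to $F^0$ as well. Fix $h$ with $C/h<\delta/8$.

*The basins of $F^0$ are spiral strips.* By (5), every orbit of $F^0$ converges to a critical point. The complement of the two open basins of $\pm y^*$ is therefore the stable manifold of the saddle. It consists of $0$ and two orbits, $W$ and $-W$.

The function $H$ is monotone along $W$. By (13) with $\epsilon=e=0$, there is $\vartheta$ such that $\Theta^0$ is at distance less than $\delta/8$ from $\vartheta$ on $W\cap\{H\ge h\}$. By oddness, $\Theta^0(-y)=\Theta^0(y)+\frac12$.

Choose $R>0$ with $\{S^0\ge R\}\subset\{H\ge h\}$, and set
$$\Sigma=\big\{y:\ S^0(y)\ge R,\ \ \Theta^0(y)\in[\vartheta+\tfrac\delta8,\ \vartheta+\tfrac12-\tfrac\delta8]\big\}.$$
The value of $\Theta^0$ identifies an orbit of $\bar F^0$, and $S^0$ parametrizes that orbit. Thus $(S^0,\Theta^0)$ is a homeomorphism from $E\setminus\{0\}$ onto $(0,\infty)\times\mathbb R/\mathbb Z$, and $\Sigma$ is connected.

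The set $\Sigma$ misses the stable manifold. So it lies in one basin, and $-\Sigma$ lies in the other. Exchanging $W$ and $-W$ if necessary, assume that $\Sigma$ lies in the basin of $y^*$. Define
$$I=[\vartheta+\tfrac\delta2,\ \vartheta+\tfrac12-\tfrac\delta2].$$

*Conclusion.* Choose $h_1\ge h$ such that the compact curve $Z=\{H=h_1\}$ lies in $\{S^0\ge R\}$. Take $\eta$ so small that $\Theta$ is within $\delta/8$ of $\Theta^0$ on $Z$. Require also that Lemma 3(c) applies to the compact sets $Z\cap\pm\Sigma$ with errors of size $4\eta$.

By Lemma 3(b), $y=\beta x$ reaches $Z$ by the time $t=C_0|x(0)|$, where $C_0$ depends only on $r$. Up to then, the second term of (13) is $O(\beta^{-1}\ln\beta)$. On $Z$ we have $\Psi_{1/\beta}=\Theta+O(1/\beta)$. So for large $\beta$, the value of $\Theta^0$ at the entry point is within $3\delta/8$ of
$$\Psi(x(0))+\lambda^{-1}\ln\beta.$$
If this number lies in $I$, the entry point lies in $\Sigma$. If it lies in $I+\frac12$, the entry point lies in $-\Sigma$. Lemma 3(c) then keeps $y$ in $N_+$ or $N_-$ respectively, after a further time $O(1/\beta)<1$. □

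### A.5 Lemma 5

*Limit paths.* Solutions of (8) are uniformly Lipschitz. Along any sequence with $K,\beta\to\infty$, a subsequence therefore converges locally uniformly.

Where the ranking is strict, the limit path satisfies $\dot z=G-z$, with $G$ the target in the table of Section 3.2. Near a point where exactly two coordinates tie, $U(\beta Kz)$ approaches the segment between the two adjacent targets. So at such ties, the same equation holds almost everywhere with $G$ in that segment. These are solutions in the sense of Filippov (1988).

Consider the five successive walls in the table. The gap between the overtaking class and the overtaken class changes at the following rates before and after the wall:
$$(2,10),\quad(8,14),\quad(7,13),\quad(2,10),\quad(1,7).$$
All are positive. Hence a limit path that avoids the triple tie leaves each of the first five rankings in finite time, and it crosses these walls transversally in the listed order.

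On entering the last ranking it has $z_6-z_4>0$. This gap decays like $e^{-t}$ without vanishing, so the path converges to $z^\circ$.

The only other possibility is a path that stays in the closure of the last ranking. At almost every time it spends on the wall $z_4=z_6$, that gap has derivative zero. This forces zero weight on the target $(9,7,3)$. So $\dot z=z^\circ-z$ almost everywhere.

Every limit path that avoids the triple tie therefore converges to $z^\circ$.

(a) Let $H$ now denote the relay's function, and let $y=\beta K\Pi z$. Let $h_*>\min H$ be the infimum of $H$ outside $N_*$. Convexity and linear growth give $|\nabla H|\ge c_2>0$ on $\{H\ge h_*\}$. By (5),

$$\dot H\ge\beta K|\nabla H|\big(\tfrac12|\nabla H|-|\Pi z|-2/K\big).$$

For large $K$, $H$ thus increases at a rate bounded away from zero wherever $H\ge h_*$ and $|\Pi z|\le c_2/4$. Since $H$ is comparable to $|y|$ for large $|y|$, this region contains $\{h_*\le H\le c\beta K\}$.

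A solution that is ever outside $N_*$ therefore eventually satisfies $H\ge c\beta K$ forever. Then $|\Pi z|\ge r_0$, with $r_0>0$ independent of $K$ and $\beta$.

If (a) failed along a sequence with $K,\beta\to\infty$, time shifts of these solutions would have a limit path with $|\Pi z|\ge r_0$ that stays at least $\kappa$ away from $z^\circ$. We have shown that this is impossible.

(b) While $z$ is near $z^\circ$ and $K(z_4-z_6)\ge0.1$, we have
$$\ell\big(\beta K(z_4-z_6)\big)\ge\ell(0.1\beta).$$
So $z_4-z_6$ increases at a rate close to 6.

Consequently, as $\kappa\to0$ and $K,\beta\to\infty$, every limit path starts at $z^\circ$ and enters the first ranking of the table at once. By transversality, it is the path listed there.

Let $T_1$ be the time at which that path is halfway along its last segment, at approximately $(-0.055,\ 7.954,\ 4.454)$. Let $T_0$ be the length of an interval on which it has $z_5\le-1$. Such an interval exists because $-111/99<-1$.

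For small $\kappa$ and large $K$ and $\beta$, every solution in the statement is within $0.01$ of that path on $[0,T_1]$. Both conclusions follow. □
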